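# Sampling and the Preduals of BV-Type Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samples of functions of bounded variation (BV) are not weak\*-continuous, which excludes them from the standard theory of variational inverse problems. This statement, however, refers to one particular predual. We ask whether another isometric predual can make them weak\*-continuous.

For finitely many point samples, we prove that this is possible exactly when the inverse problem has a solution for all data. In dimension $d\ge2$, we prove that the weak\* limit for any predual differs from the usual limit by at most the norm lost in passing to the usual limit. From this we characterize the functionals that belong to some predual. Traces on hypersurfaces never do, whereas a trace on a purely unrectifiable set does as soon as it attains its norm. It also follows that the predual of BV is not unique up to isometry, although the norm singles out the standard one.

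*Keywords:* bounded variation, isometric preduals, variational inverse problems, traces, rectifiability.

## 1. Introduction

Total-variation methods recover a function from finitely many measurements $\boldsymbol\nu=(\nu_m)_{m=1}^M$ by solving

$$\min_{f\in Z}\ \|\mathbf y-\boldsymbol\nu(f)\|_2^2+\lambda\|f\|,\tag{1}$$

where $Z$ is a BV-type space and $\lambda>0$. When $\boldsymbol\nu$ is weak\*-continuous, the solution set is nonempty and weak\*-compact, and representer theorems describe its extreme points [4, 5, 19].

Guillemet and Unser [12] showed that the one-sided samples $f\mapsto f(t^\pm)$ are bounded but not weak\*-continuous. With such measurements, the solution set can be empty [12, Proposition 7], or nonempty but not weak\*-closed [12, Theorem 3].

Problem (1) involves only the norm of $Z$. The weak\* topology is an additional choice, and any isometric predual would serve the theory equally well. This leads to our question: *which measurements of BV functions are weak\*-continuous for some isometric predual?* We call them *realizable*.

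### 1.1. Contributions

(i) **Point Samples.** Let $\boldsymbol\nu$ combine finitely many point samples with standard measurements. We prove that $\boldsymbol\nu$ is realizable if and only if (1) has a solution for every $\mathbf y$ (Theorem 2). This holds in the spaces of [12] and in the BV space of order $d$ in dimension $d$. On the line, we also determine all realizable sampling sets (Theorem 3).

(ii) **Rigidity in Dimension $d\ge2$.** Let a bounded sequence $(f_n)$ tend to $f$ in $L^1_{\rm loc}$, and to $\tilde f$ in the weak\* topology of any predual. Our main result (Theorem 4) gives

$$\|\tilde f-f\|\le\liminf_{n\to\infty}\|f_n\|-\|f\|.$$

It holds for BV spaces of every order, and it fails on the line.

(iii) **Characterization of Realizable Functionals.** For $d\ge2$, a bounded functional $\nu$ is realizable if and only if it attains its norm and both functionals $\|\nu\|\,\|\cdot\|\pm\nu$ are sequentially lower-semicontinuous for the standard weak\* topology (Theorem 5). There are preduals that are not isometric to the standard one, and every surjective linear isometry of $Z$ preserves the standard one (Corollary 2).

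(iv) **Traces.** A trace along a measure that charges a Lipschitz hypersurface is never realizable, even when (1) always has a solution. This covers line integrals of planar images. A trace along any other measure with $(d-1)$-dimensional growth is realizable if and only if it attains its norm (Theorem 6).

### 1.2. Related Work

- **Preduals of BV.** The standard predual is described in [3, Remark 3.12] and [19]. Pasqualetto [16] constructs preduals of BV spaces on metric measure spaces and asks whether they are unique. Section 5.2 gives a negative answer on the Euclidean cube. We know of no earlier description of the union of the preduals of BV.

- **Changes of Predual.** The study of preduals through norm-one projections, of which our linear limits are a sequential version, is classical [8, 11]. Spaces of measures are well known to have many preduals. Our Proposition 2 is in the spirit of the construction of preduals of $\ell_1$ from hyperplanes in [6].

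- **Existence Without Weak\* Continuity.** Besides [12], the closest results concern the planar Hessian–Schatten variation. There, the loss of norm at a sampling point compensates for the discontinuity of the sample, and cones restore the data [1, 2]. We use this mechanism in Theorem 2(b). In Theorem 2(a), we split the sampling points, an old device in spline theory (compare [7]).

- **Semicontinuity with Measure Data.** Schmidt [18] and Ficola and Schmidt [9] prove, under isoperimetric conditions, that the perimeter or the total variation plus a measure term is lower-semicontinuous. The estimate in Item 2 of Theorem 6 is a variant of their results, which we prove for our norm. What is new is that such estimates are necessary for *every* predual and, together with norm attainment, produce one.

## 2. Mathematical Background

### 2.1. Preduals

Let $Z$ be a real Banach space with closed unit ball $B_Z$.

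**Definition 1.** A *predual* of $Z$ is a closed subspace $Y\subset Z^\star$ such that the evaluation map $Z\to Y^\star$ is a surjective isometry. A family of functionals is *realizable* if a single predual contains it. An operator $\boldsymbol\nu\in(Z^\star)^M$ is *solvable* if (1) has a solution for every $\mathbf y\in\mathbb R^M$.

**Theorem 1** ([8, 15]). *Let $Y_0\subset Z^\star$ be a subspace that separates points, and suppose that $B_Z$ is $\sigma(Z,Y_0)$-compact. Then the norm closure of $Y_0$ is a predual. It consists of the linear functionals whose restriction to $B_Z$ is $\sigma(Z,Y_0)$-continuous.*

**Proposition 1.** *An operator $\boldsymbol\nu$ is solvable if and only if $\boldsymbol\nu(B_Z)$ is closed. In particular, realizable operators are solvable, and a single functional is solvable if and only if it attains its norm.*

**Proof of Proposition 1.** The formula $n(\mathbf z)=\inf\{\|f\|:\boldsymbol\nu(f)=\mathbf z\}$ defines a norm on $\boldsymbol\nu(Z)$ with unit ball $\overline{\boldsymbol\nu(B_Z)}$. Thus $\boldsymbol\nu(B_Z)$ is closed if and only if this infimum is always attained.

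Let $\mathbf z(\mathbf y)$ be the unique minimizer of $\|\mathbf y-\mathbf z\|_2^2+\lambda n(\mathbf z)$ on $\boldsymbol\nu(Z)$. Problem (1) has a solution if and only if the infimum is attained at $\mathbf z(\mathbf y)$. Every $\mathbf z\in\boldsymbol\nu(Z)$ arises in this way: take $\mathbf y=\mathbf z+\lambda\mathbf p/2$ with $\mathbf p\in\partial n(\mathbf z)$. ∎

### 2.2. Native Spaces

**On the line.** Let $\mathrm K=[K^-,K^+]$ and $N\ge1$. As in [12], the space $\mathcal M_N(\mathrm K)$ consists of the functions

$$f=\sum_{n=1}^Nc_n\frac{(\cdot-K^-)^{n-1}}{(n-1)!}+\int_{\mathrm K}\frac{(\cdot-x)_+^{N-1}}{(N-1)!}\,\mathrm d\mu(x),\qquad\|f\|=\|\mathbf c\|_1+\|\mu\|_{\mathcal M}.$$

We write $f=(\mathbf c,\mu)$ and $e_x=(\mathbf 0,\delta_x)$. The standard predual is $X=\mathbb R^N\oplus\mathcal C(\mathrm K)$. For $t\in\mathrm K$ and $\omega\in[0,1]$, the samples are

$$s_t^\omega(f)=\omega f^{(N-1)}(t^+)+(1-\omega)f^{(N-1)}(t^-)=c_N+\mu([K^-,t[)+\omega\mu(\{t\}).\tag{2}$$

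**In dimension $d\ge2$.** Let $\Omega\subset\mathbb R^d$ be open and connected. Fix any norm $|\cdot|$ on symmetric $N$-tensors, and test functions $\phi_i\in\mathcal D(\Omega)$ that are bi-orthogonal to a basis of the polynomials of degree less than $N$. The space $\mathcal M_N(\Omega)$ consists of the $f\in L^1_{\rm loc}(\Omega)$ for which $\mathrm D^Nf$ is a finite measure, with

$$\|f\|=\|\mathrm D^Nf\|_{\mathcal M}+q(f),\qquad q(f)=\sum_i|\langle\phi_i,f\rangle|.$$

By the Poincaré and Rellich theorems, its unit ball is compact in $W^{N-1,1}_{\rm loc}(\Omega)$. Hence the closure $X$ of $\mathcal D(\Omega)$ in the dual is a separable predual, which we call standard.

In both settings, $f_n\rightharpoonup f$ denotes convergence for $\sigma(Z,X)$. For $d\ge2$, we use three facts.

First, $\mathrm D^Nf$ has no atoms, because the derivative of a BV function vanishes on $\mathcal H^{d-1}$-null sets [3, Lemma 3.76].

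Second, if $r_n\rightharpoonup0$ and $\psi\in\mathcal D(\Omega)$, then the Leibniz rule gives

$$\|\mathrm D^N(\psi r_n)-\psi\mathrm D^Nr_n\|_{\mathcal M}+q(\psi r_n)+q(r_n)\to0.\tag{3}$$

Third, let $f_n\rightharpoonup f$. Along a subsequence, $\|f_n\|$ converges and $|\mathrm D^Nf_n|$ has a weak\* limit $\rho\in\mathcal C_0(\Omega)^\star$. We have $|\mathrm D^Nf|\le\rho$ and $\rho(\Omega)\le\lim\|\mathrm D^Nf_n\|_{\mathcal M}$. Consequently, for Borel sets $A$ and $\psi\in\mathcal D(\Omega)$,

$$\rho(A)\le\lim\|f_n\|-\|f\|\quad\text{if }|\mathrm D^Nf|(A)=0,\tag{4}$$

$$\limsup\|\psi(f_n-f)\|\le\int|\psi|\,\mathrm d(\rho+|\mathrm D^Nf|).\tag{5}$$

## 3. Change of Predual

The following construction adds a finite-rank correction to the standard limit.

**Proposition 2.** *Let $X$ be a separable predual of $Z$, and let $\eta_1,\dots,\eta_J\in Z^\star$ and $z_1,\dots,z_J\in Z$. Suppose that*

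$$\Big\|f+\sum_jb_jz_j\Big\|\le\lim\|f_n\|\tag{6}$$

*whenever $f_n\rightharpoonup f$ and the limits $\lim\|f_n\|$ and $b_j=\lim\eta_j(f_n-f)$ exist. Then*

$$Y=\Big\{y\in Z^\star:\ y-\sum_jy(z_j)\eta_j\in X\Big\}$$

*is a predual. In particular, if $\boldsymbol\nu=\mathbf v+\sum_j\mathbf a_j\eta_j$ with $\mathbf v\in X^M$ and $\boldsymbol\nu(z_j)=\mathbf a_j$ for all $j$, then $\boldsymbol\nu$ is realizable.*

**Proof of Proposition 2.** The space $Y$ is closed and separable. To see that it separates points, take $f\ne0$ and a linear functional $\ell$ on $F=\operatorname{span}\{f,z_1,\dots,z_J\}$ with $\ell(f)=1$. Since $F$ is finite-dimensional, some $x\in X$ agrees on $F$ with $\ell-\sum_j\ell(z_j)\eta_j$. Then $y=x+\sum_j\ell(z_j)\eta_j$ agrees with $\ell$ on $F$. Hence $y\in Y$ and $y(f)=1$.

Every sequence in $B_Z$ has a subsequence as in the statement. Along it, for all $y\in Y$,

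$$y(f_n)\to y(f)+\sum_jy(z_j)b_j=y\Big(f+\sum_jb_jz_j\Big).$$

By (6), the point $f+\sum_jb_jz_j$ lies in $B_Z$. The ball is therefore compact for $\sigma(Z,Y)$, which is metrizable on it, and Theorem 1 applies. ∎

## 4. Point Samples

### 4.1. Finitely Many Samples

For $N=d\ge2$, the elements of $\mathcal M_d(\Omega)$ are continuous [17]. Their point values are bounded functionals, since $\|u\|_\infty\le\|\partial_1\cdots\partial_du\|_{\mathcal M}$ for compactly supported $u$. The proofs for this section are in Appendix A.1.

**Theorem 2.** *Suppose that either*

*(a) $Z=\mathcal M_N(\mathrm K)$, and each $\nu_m$ is in the linear span of $X$ and the samples (2); or*

*(b) $Z=\mathcal M_d(\Omega)$ with $d\ge2$, and each $\nu_m$ is in the linear span of $X$ and the point values.*

*Then $\boldsymbol\nu$ is realizable if and only if it is solvable.*

In particular, the solution sets that fail to be weak\*-closed in [12, Theorem 3] are weak\*-compact for another predual, which does not depend on the data.

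**Corollary 1.** *Let $d=N=2$ and let $|\cdot|$ be the nuclear norm, so that $\|\mathrm D^2f\|_{\mathcal M}$ is the Hessian–Schatten variation. Any finite family of point values, taken outside the supports of the $\phi_i$, is realizable.*

### 4.2. Arbitrary Sampling Sets

**Theorem 3.** *Let $T\subset\mathrm K$ and $\omega\in[0,1]$. The family $(s_t^\omega)_{t\in T}$ is realizable on $\mathcal M_N(\mathrm K)$ if and only if both of the following hold:*

1. *if $\omega>0$, no point of $T$ is the limit of a strictly decreasing sequence in $T$;*
2. *if $\omega<1$, no point of $T$ is the limit of a strictly increasing sequence in $T$.*

For example, the right limits on $\{0,1,\frac12,\frac13,\dots\}$ are not realizable. The right limits at the left endpoints of the bounded gaps of the Cantor set are realizable, although these points form a set without isolated points.

## 5. Higher Dimensions

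In this section, $Z=\mathcal M_N(\Omega)$ with $d\ge2$ and $N\ge1$.

### 5.1. Rigidity of Limits

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$, and let $\ell_\infty(Z)$ be the space of bounded sequences in $Z$.

**Definition 2.** A *linear limit* is a linear map $L:\ell_\infty(Z)\to Z$ such that $L(f,f,\dots)=f$ and $\|L(f_n)\|\le\lim_{\mathcal U}\|f_n\|$.

The limit along $\mathcal U$ in the weak\* topology of any predual is a linear limit. The same holds for any Hausdorff vector topology in which $B_Z$ is compact. We write $L_0$ for the linear limit given by $X$. The proof of Theorem 4 is in Appendix A.2.

**Theorem 4.** *A linear map $L:\ell_\infty(Z)\to Z$ is a linear limit if and only if, for every bounded sequence,*

$$\|L(f_n)-L_0(f_n)\|\le\lim_{\mathcal U}\|f_n\|-\|L_0(f_n)\|.\tag{7}$$

Thus a strictly convergent sequence ($f_n\rightharpoonup f$ and $\|f_n\|\to\|f\|$) tends to $f$ for every predual. This is false on the line. There, $e_x$ tends strictly to $e_t$ as $x\downarrow t$, but not weak\* for a predual that contains $s_t^1$.

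### 5.2. Realizable Functionals

**Definition 3.** The *defect* $\gamma(\nu)$ of $\nu\in Z^\star$ is the least constant $\gamma\ge0$ such that

$$|\lim\nu(f_n)-\nu(f)|\le\gamma\,\big(\lim\|f_n\|-\|f\|\big)$$

whenever $f_n\rightharpoonup f$ and both limits exist. If there is no such constant, $\gamma(\nu)=\infty$.

Equivalently, $\gamma(\nu)$ is the least $\gamma$ for which both $\gamma\|\cdot\|\pm\nu$ are sequentially lower-semicontinuous for $\sigma(Z,X)$. Adding an element of $X$ to $\nu$ does not change its defect.

**Theorem 5.**

1. *A functional $\nu\in Z^\star$ is realizable if and only if it attains its norm and $\gamma(\nu)\le\|\nu\|$.*
2. *Let $\boldsymbol\nu\in(Z^\star)^M$. There exists $\mathbf v\in\mathcal D(\Omega)^M$ such that $\boldsymbol\nu+\mathbf v$ is realizable if and only if $\gamma(\nu_m)<\infty$ for all $m$.*

*In particular, the linear span of all preduals is $\{\nu\in Z^\star:\gamma(\nu)<\infty\}$.*

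**Proof of Theorem 5.** Let $\nu$ belong to a predual with linear limit $L$. It attains its norm by compactness. For a sequence as in Definition 3, we have $\lim\nu(f_n)-\nu(f)=\nu(L(f_n)-f)$, so (7) gives $\gamma(\nu)\le\|\nu\|$. This proves necessity in both items.

For sufficiency in Item 1, we may assume that $\nu\ne0$. Choose $z_1$ with $\nu(z_1)=1$ and $\|z_1\|=1/\|\nu\|$, and put $\eta_1=\nu$.

For Item 2, choose linearly independent $z_1,\dots,z_M$ so small that $\sum_m\gamma(\nu_m)\|z_m\|\le1$. Then choose test functions $v_m$ such that $\eta_m=\nu_m+v_m$ satisfies $\eta_m(z_j)=\delta_{mj}$.

In both cases $\sum_j|b_j|\,\|z_j\|\le\lim\|f_n\|-\|f\|$, which implies (6). Proposition 2 concludes. ∎

For $M\ge2$, we do not have an exact criterion without the correction $\mathbf v$, apart from Theorem 2(b).

**Corollary 2.** *Every surjective linear isometry of $Z$ is $\sigma(Z,X)$-continuous. The space $Z$ has preduals other than $X$, and none of them is isometric to $X$.*

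**Proof of Corollary 2.**

**Isometries.** By (7), the set of linear limits is symmetric about $L_0$. A nonempty bounded set has at most one center of symmetry, since two distinct point reflections compose to a nonzero translation. For a surjective isometry $U$, the linear map $L\mapsto U^{-1}LU$ permutes the linear limits, so it fixes $L_0$.

If $f_n\rightharpoonup f$, it follows that $L_0(Uf_{n_k})=Uf$ for every subsequence. Hence $Uf_n\rightharpoonup Uf$. By Theorem 1, $x\circ U\in X$ for all $x\in X$.

**Isometric Preduals.** Let $S:X\to Y$ be a linear isometry onto a predual. Its adjoint is a surjective isometry $U$ of $Z$, with $Sx=x\circ U$. Hence $Y\subset X$. Since $Y$ is closed and separates the points of $X^\star$, we get $Y=X$.

**Existence.** By Theorem 5, it suffices to find $\nu\notin X$ with finite defect. After a translation, $\Omega$ contains $\{|x|\le2s\}$ for some $s>0$. Take a nonzero test function $u$ supported in $\{s<|x|<2s\}$, and put

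$$G=\sum_{k\ge0}(\mathrm D^Nu)(2^k\cdot),\qquad\nu(f)=\int G\cdot\mathrm d\mathrm D^Nf.$$

The field $G$ is bounded, compactly supported, and continuous away from $0$. Cutting it off near $0$ shows that $|\lim\nu(f_n-f)|\le C\rho(\{0\})$, so $\gamma(\nu)<\infty$ by (4). The functions $u_k=2^{k(d-N)}u(2^k\cdot)$ satisfy $u_k\rightharpoonup0$ and $\nu(u_k)=\nu(u)>0$. Therefore $\nu\notin X$. ∎

Theorems 4 and 5 and Corollary 2 also hold on $\mathrm{BV}(]0,1[^d)$ with the norm $\|\mathrm Df\|_{\mathcal M}+\|f\|_{L^p}$, for $1<p<d/(d-1)$. The one change in the proof is given at the end of Appendix A.2. This is the norm for which the uniqueness question of [16] is posed.

### 5.3. Traces

Let $N=1$ and let $|\cdot|$ be the Euclidean norm. We write $f^*$ for the precise representative of $f$, and $J_f$ for its jump set. We recall the Meyers–Ziemer inequality [14]. If a positive measure satisfies $\tau(B_s(x))\le cs^{d-1}$ for all balls, then it vanishes on $\mathcal H^{d-1}$-null sets, and

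$$\int|g^*|\,\mathrm d\tau\le C_d\,c\,\|\mathrm Dg\|_{\mathcal M}\tag{8}$$

for every compactly supported $g\in\mathrm{BV}(\mathbb R^d)$.

**Definition 4.** Let $\sigma$ be a signed measure with compact support in $\Omega$, such that $|\sigma|(B_s(x))\le cs^{d-1}$ for all balls. A *trace along $\sigma$* is a functional $\nu\in Z^\star$ such that $\nu(f)=\int f^*\,\mathrm d\sigma$ whenever $|\sigma|(J_f)=0$.

By (8), the functional $\nu_\sigma:f\mapsto\int f^*\,\mathrm d\sigma$ is an example. On an oriented hypersurface, the definition also covers the two one-sided traces and their convex combinations, which are the analogues of (2). The proof of Theorem 6 is in Appendix A.3.

**Theorem 6.** *Let $\nu$ be a trace along $\sigma$.*

1. *If $|\sigma|$ charges the graph of a Lipschitz function over some hyperplane, then $\gamma(\nu)=\infty$. Hence no element of $\nu+X$ is realizable.*
2. *Otherwise, $\gamma(\nu)\le\|\nu\|$. Hence $\nu$ is realizable if and only if it is solvable.*

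To illustrate, let $\Omega=\mathbb R^2$ and $\int\phi_1=1$. Let $\sigma$ be the natural probability measure on a segment, or on the four-corner Cantor set of ratio $1/4$. The latter has linear growth and charges no Lipschitz graph [13].

Since $\nu_\sigma-\phi_1$ annihilates constants, $|\nu_\sigma(f)-\langle\phi_1,f\rangle|\le C\|\mathrm Df\|_{\mathcal M}$. Dilate $\sigma$ and $\phi_1$ by a factor $\ell\ge C$, preserving their masses. This replaces $C$ by $C/\ell$, so $\|\nu_\sigma\|=1=\nu_\sigma(1)$. Both traces are then solvable, but only the one on the Cantor set is realizable.

The Cantor trace is nevertheless not in $X$. Double the squares of generation $n$ about their centers, and let $f_n$ be the indicator of their union. Then $f_n\rightharpoonup0$, while $\nu_\sigma(f_n)=1$.

## Appendix A. Proofs

### A.1. Proofs of Section 4

**Proof of Theorem 2.** By Proposition 1, it suffices to assume that $\boldsymbol\nu(B_Z)$ is closed and to verify the hypotheses of Proposition 2.

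**Case (a).** Let $T$ be the finite set of sampling points. Let $\hat{\mathrm K}$ be the disjoint topological union of $T$ and of the closures of the components of $\mathrm K\setminus T$. This compact space consists of $\mathrm K$ and one new point $\hat t_j$ for each side $j=(t,\pm)$ from which a point $t\in T$ can be approached in $\mathrm K$.

For $j=(t,\pm)$, put $t_j=t$, let $h_j$ be the indicator of $\{x\in\mathrm K:\pm(x-t)>0\}$, and let $\eta_j(f)=\int h_j\,\mathrm d\mu$. Each $h_j$ extends continuously to $\hat{\mathrm K}$, with

$$h_j(\hat t_i)-h_j(t_i)=\delta_{ij}.\tag{9}$$

By (2), we can write $\boldsymbol\nu=\mathbf v+\sum_j\mathbf a_j\eta_j$ with $\mathbf v\in X^M$. As $x\in\mathrm K$ tends to $\hat t_j$, (9) gives $\boldsymbol\nu(e_x)\to\boldsymbol\nu(e_{t_j})+\mathbf a_j$. This limit equals $\boldsymbol\nu(w_j)$ for some $w_j\in B_Z$. Then $z_j=w_j-e_{t_j}$ satisfies $\boldsymbol\nu(z_j)=\mathbf a_j$.

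Let $f_n=(\mathbf c_n,\mu_n)\rightharpoonup f=(\mathbf c,\mu)$ be as in Proposition 2. Along a subsequence, $\mu_n$ converges weak\* in $\mathcal C(\hat{\mathrm K})^\star$ to $\hat\mu=\mu_0+\sum_j\beta_j\delta_{\hat t_j}$, where $\mu_0$ is carried by $\mathrm K$. Testing against $\mathcal C(\mathrm K)$ gives $\mu=\mu_0+\sum_j\beta_j\delta_{t_j}$. Testing against $h_j$ and using (9) gives $b_j=\beta_j$. Therefore

$$\Big\|f+\sum_jb_jz_j\Big\|=\Big\|(\mathbf c,\mu_0)+\sum_j\beta_jw_j\Big\|\le\|\mathbf c\|_1+\|\hat\mu\|_{\mathcal M}\le\lim\|f_n\|.$$

**Case (b).** Write $\boldsymbol\nu=\mathbf v+\sum_j\mathbf a_j\eta_j$, where $\mathbf v\in X^M$, $\eta_j(f)=f(t_j)$, and the $t_j$ are distinct. Let

$$\kappa=\inf\{\|\mathrm D^du\|_{\mathcal M}:\ u\text{ compactly supported in }\mathbb R^d,\ u(0)=1\}>0.$$

For such a $u$ with finite variation, the functions $u_\epsilon=u((\cdot-t_j)/\epsilon)$ satisfy $u_\epsilon\rightharpoonup0$, $\|u_\epsilon\|\to\|\mathrm D^du\|_{\mathcal M}$, and $\boldsymbol\nu(u_\epsilon)\to\mathbf a_j$. Since $\boldsymbol\nu(B_Z)$ is closed, there is $z_j$ with

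$$\boldsymbol\nu(z_j)=\mathbf a_j,\qquad\|z_j\|\le\kappa.\tag{10}$$

Let $f_n\rightharpoonup f$ be as in Proposition 2, and pass to a subsequence for which $\rho$ exists. If $\psi\in\mathcal D(\Omega)$ and $\psi(t_j)=1$, then (5) gives $\kappa|b_j|\le\int|\psi|\,\mathrm d(\rho+|\mathrm D^df|)$. Shrinking the support of $\psi$ yields $\kappa|b_j|\le\rho(\{t_j\})$. By (4), $\kappa\sum_j|b_j|\le\lim\|f_n\|-\|f\|$, which implies (6). ∎

**Proof of Corollary 1.** The preceding argument uses only (10). We first recall why $\kappa=4\pi$, which is the critical constant of [1, 2].

For $u\in\mathcal D(\mathbb R^2)$, integration over the four quadrants gives $4|u(0)|\le\int|\partial_1\partial_2u|$. Averaging over rotations gives $4\pi|u(0)|\le\int|\lambda_1-\lambda_2|$, where $\lambda_1,\lambda_2$ are the eigenvalues of $\mathrm D^2u$. By mollification, $\kappa\ge4\pi$. The cone $(1-|x|)_+$ has variation $2\pi$ in the open disc and $2\pi$ on the circle, so equality holds.

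The cones $z_j=(1-|\cdot-t_j|/\epsilon)_+$ therefore satisfy (10) for small $\epsilon$. ∎

**Proof of Theorem 3.** Put $h_t(x)=s_t^\omega(e_x)=\mathbb 1_{\{x<t\}}+\omega\mathbb 1_{\{x=t\}}$.

**Step 1.** We prove necessity. Let a predual contain the family, and let $t_k\downarrow t$ strictly, with all these points in $T$. Let $f=(\mathbf c,\mu)\in B_Z$ be a cluster point of $e_x$ for this predual as $x\downarrow t$. Then $s_t^\omega(f)=0$ and $s_{t_k}^\omega(f)=1$ for all $k$. Letting $k\to\infty$ in (2) gives $(1-\omega)\mu(\{t\})=1$, which forces $\omega=0$. If $t_k\uparrow t$, the same argument gives $\omega\mu(\{t\})=1$, which forces $\omega=1$.

**Step 2.** Assume Items 1 and 2. Then $T$ is countable, since all its points are isolated from one side. We show that $H=(h_t)_{t\in T}:\mathrm K\to[0,1]^T$ has compact image. It suffices to show that $H(x_n)$ converges in $H(\mathrm K)$ for every strictly monotone sequence $x_n\to x$.

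Suppose that $x_n\downarrow x$. If $x\notin T$ or $\omega=0$, then $H(x_n)\to H(x)$. Otherwise, Item 1 shows that $H(x_n)$ is eventually constant. The case $x_n\uparrow x$ follows in the same way from Item 2.

**Step 3.** The fibers of $H$ are intervals, because each $h_t$ is monotone. Let $I_1,I_2,\dots$ be the nondegenerate ones. Let $\beta$ map each $I_k$ onto $[0,2^{-k}]$ by a Borel bijection, and let it vanish elsewhere. Then $\Phi=(H,\beta)$ is a Borel bijection from $\mathrm K$ onto the compact metrizable space

$$\hat{\mathrm K}=\big(H(\mathrm K)\times\{0\}\big)\cup\bigcup_k\big(H(I_k)\times[0,2^{-k}]\big).$$

Its inverse is Borel by the Lusin–Souslin theorem. Thus $\Phi$ identifies $\mathcal M(\mathrm K)$ isometrically with $\mathcal C(\hat{\mathrm K})^\star$. The space $\mathbb R^N\oplus\{g\circ\Phi:g\in\mathcal C(\hat{\mathrm K})\}$ is therefore a predual, and it contains every $s_t^\omega$ with $t\in T$. ∎

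### A.2. Proofs of Section 5.1

**Proof of Theorem 4.** If (7) holds, then $L$ fixes constant sequences, and the triangle inequality shows that it is a linear limit.

Conversely, let $L$ be a linear limit and $(f_n)$ a bounded sequence. All limits in $n$ are taken along $\mathcal U$; (3) and (5) remain valid for such limits. Put

$$f=L_0(f_n),\qquad r_n=f_n-f,\qquad m=\mathrm D^Nf,\qquad\rho=\lim|\mathrm D^Nf_n|.$$

Since $|m|\le\rho$, we can write $m=\theta\rho$ with $|\theta|\le1$.

**Step 1.** We localize the sequence. For $\psi\in\mathcal D(\Omega)$, let $W\psi=L(\psi r_n)$. By (5), $\|W\psi\|\le2\int|\psi|\,\mathrm d\rho$. Hence $W$ extends to a bounded linear map $L^1(\rho)\to Z$. The function $W\psi$ need not be supported near the support of $\psi$.

**Step 2.** We prove that, for every compact $A\subset\Omega$,

$$\|\mathbb 1_Am+\mathrm D^N(W\mathbb 1_A)\|_{\mathcal M}+q(W\mathbb 1_A)\le\rho(A).\tag{11}$$

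Let $\psi\in\mathcal D(\Omega)$ have values in $[0,1]$ and support $S$, and put $w=W\psi$. Let $\chi\in\mathcal D(\Omega)$ have values in $[0,1]$ and support $S'$, with $\chi=1$ near $S$. Let $h$ be $\chi f$ minus the polynomial of degree less than $N$ that makes $q(h)=0$.

The measure $\mathrm D^Nh$ equals $m$ on $S$ and vanishes outside $S'$. On $S$, we thus have $\mathrm D^Nh+\psi\mathrm D^Nr_n=(1-\psi)m+\psi\mathrm D^Nf_n$. Since $h+w=L(h+\psi r_n)$, (3) gives

$$\begin{aligned}\|h+w\|&\le\int_S(1-\psi)\,\mathrm d|m|+\int\psi\,\mathrm d\rho+|\mathrm D^Nh|(S'\setminus S)\\&\le\rho(S)+|\mathrm D^Nh|(S'\setminus S).\end{aligned}$$

On the other hand, the triangle inequality on $S'\setminus S$ gives

$$\|h+w\|\ge\|\mathbb 1_Sm+\mathrm D^Nw\|_{\mathcal M}+q(w)+|\mathrm D^Nh|(S'\setminus S)-2|\mathrm D^Nw|(S'\setminus S).$$

The term $|\mathrm D^Nh|(S'\setminus S)$, however large, cancels. Since $w$ does not depend on $\chi$, we may shrink $S'$ to $S$ and obtain

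$$\|\mathbb 1_Sm+\mathrm D^N(W\psi)\|_{\mathcal M}+q(W\psi)\le\rho(S).$$

Finally, take $\psi=1$ on $A$ and shrink $S$ to $A$. Both $\psi$ and $\mathbb 1_S$ tend to $\mathbb 1_A$ in $L^1(\rho)$, and (11) follows.

**Step 3.** We differentiate (11), in the spirit of the blow-up method [10]. Let $Q$ be a countable dense subset of the unit ball of $X$. For each $v\in Q$, there is $g_v\in L^\infty(\rho)$ such that $v(W\psi)=\int\psi g_v\,\mathrm d\rho$ for all $\psi\in L^1(\rho)$.

Let $A_s$ be the closed ball of radius $s$ centered at $x$. By the Besicovitch differentiation theorem, for $\rho$-almost every $x$, the $\rho$-averages of $\theta$ and of each $g_v$ over $A_s$ tend to $\theta(x)$ and $g_v(x)$. Fix such an $x$.

The functions $W\mathbb 1_{A_s}/\rho(A_s)$ have norm at most $2$. Along a sequence $s\to0$, they converge for $\sigma(Z,X)$ to some $w_x\in Z$, with $v(w_x)=g_v(x)$ for all $v\in Q$. The measures $\mathbb 1_{A_s}m/\rho(A_s)$ converge weak\* to $\theta(x)\delta_x$. Dividing (11) by $\rho(A_s)$ and using lower semicontinuity, we get

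$$\|\theta(x)\delta_x+\mathrm D^Nw_x\|_{\mathcal M}+q(w_x)\le1.$$

Because $d\ge2$, the measure $\mathrm D^Nw_x$ has no atom at $x$. The left-hand side therefore equals $|\theta(x)|+\|w_x\|$. Thus $|g_v|\le1-|\theta|$ holds $\rho$-almost everywhere, and for every nonnegative $\psi\in\mathcal D(\Omega)$,

$$\|W\psi\|=\sup_{v\in Q}\int\psi g_v\,\mathrm d\rho\le\int\psi\,\mathrm d\rho-\int\psi\,\mathrm d|m|.\tag{12}$$

**Step 4.** We remove the cutoff. Let $\psi\in\mathcal D(\Omega)$ have values in $[0,1]$. We have $L(f_n)-f=W\psi+L((1-\psi)r_n)$, and (3) gives

$$\|L((1-\psi)r_n)\|\le\lim\int(1-\psi)\,\mathrm d|\mathrm D^Nf_n|+\int(1-\psi)\,\mathrm d|m|.$$

Adding (12), we find that

$$\|L(f_n)-f\|\le\lim\|\mathrm D^Nf_n\|_{\mathcal M}+\int(1-2\psi)\,\mathrm d|m|.$$

Let $\psi$ increase to $1$. Since $\lim q(f_n)=q(f)$, we obtain (7). ∎

**The norm with an $L^p$ term.** Let $\Omega=]0,1[^d$, $N=1$, and $q=\|\cdot\|_{L^p}$ with $1<p<d/(d-1)$. The embedding of BV in $L^p$ is compact, so (3)–(5) still hold.

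Only the normalization $q(h)=0$ in Step 2 is lost. Take instead $h=\chi(f-c)$ with $c\in\mathbb R$. This adds $2\|f-c\|_{L^p(A)}$ to the right-hand side of (11). For $A=A_s$ and $c$ the mean of $f$ on $A_s$, the Poincaré inequality bounds this term by $Cs^{1-d+d/p}\rho(A_s)$. The exponent is positive, so the term vanishes in the limit of Step 3. All other arguments are unchanged.

### A.3. Proofs of Section 5.3

**Proof of Theorem 6.** By Theorem 5 and Proposition 1, only the statements on $\gamma(\nu)$ need proof.

**Step 1.** We prove Item 1. After a rotation, $|\sigma|$ charges $\Gamma=\{x_d=a(x')\}$ with $a$ Lipschitz. Choose $\psi\in\mathcal D(\Omega)$ with $\int_\Gamma\psi\,\mathrm d\sigma\ne0$, and put

$$f=\psi\mathbb 1_{\{x_d>a(x')\}},\qquad f_s(x)=f(x',x_d+s).$$

As $s\to0$, we have $f_s\rightharpoonup f$ and $\|f_s\|\to\|f\|$. The vertical translates of $\Gamma$ are disjoint, so all but countably many are $|\sigma|$-null. Along the corresponding values of $s$, we have $\nu(f_s)=\int f_s\,\mathrm d\sigma$. By dominated convergence, the limits as $s\downarrow0$ and $s\uparrow0$ differ by $\int_\Gamma\psi\,\mathrm d\sigma$. One of them differs from $\nu(f)$ although no norm is lost. Hence $\gamma(\nu)=\infty$.

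**Step 2.** We turn to Item 2. Up to an $\mathcal H^{d-1}$-null set, $J_f$ is covered by countably many Lipschitz graphs [3, Theorem 3.78]. Thus $|\sigma|(J_f)=0$ for every $f$, and $\nu=\nu_\sigma$. The Borel set

$$S=\Big\{x:\ \limsup_{s\to0}s^{1-d}|\sigma|(B_s(x))>0\Big\}$$

is a countable union of sets of finite $\mathcal H^{d-1}$-measure [3, Theorem 2.56]. It follows that $|\mathrm Df|(S\setminus J_f)=0$ for every $f\in Z$ [3, Proposition 3.92].

We claim that, if $r_n\rightharpoonup0$ and $\sup_n\|r_n\|_\infty<\infty$, then

$$\int_{\Omega\setminus S}|r_n^*|\,\mathrm d|\sigma|\to0.\tag{13}$$

Fix $\epsilon,\delta>0$, and let $G_\delta$ be the set of $x$ such that $|\sigma|(B_s(x))\le\epsilon s^{d-1}$ for all $s\le\delta$. Choose finitely many nonnegative $\psi_i\in\mathcal D(\Omega)$, with supports of diameter less than $\delta$, whose sum is at most $1$ and equals $1$ on the support of $\sigma$.

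The restriction of $|\sigma|$ to $G_\delta\cap\operatorname{supp}\psi_i$ gives mass at most $\epsilon(2s)^{d-1}$ to every ball of radius $s>0$. Applying (8) to $\psi_ir_n$, summing, and using (3), we get

$$\limsup_n\int_{G_\delta}|r_n^*|\,\mathrm d|\sigma|\le2^{d-1}C_d\,\epsilon\,\sup_n\|\mathrm Dr_n\|_{\mathcal M}.$$

As $\delta\downarrow0$, the sets $G_\delta$ increase to a set that contains $\Omega\setminus S$. Since the $r_n$ are uniformly bounded, (13) follows on letting $\delta\to0$ and then $\epsilon\to0$.

**Step 3.** We treat a sequence $f_n\rightharpoonup f$ with $|f_n|\le k$. Here and in Step 4, we pass to a subsequence along which $\rho$ and the displayed limits exist. Put $r_n=f_n-f$. Take a compact $A\subset S\setminus J_f$ and $\psi\in\mathcal D(\Omega)$ with $\mathbb 1_A\le\psi\le1$.

We have $\nu(r_n)=\nu(\psi r_n)+\int(1-\psi)r_n^*\,\mathrm d\sigma$, so (5) and (13) give

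$$|\lim\nu(r_n)|\le\|\nu\|\int\psi\,\mathrm d(\rho+|\mathrm Df|)+2k\,|\sigma|(S\setminus A).$$

As $\psi$ decreases to $\mathbb 1_A$, the integral tends to $\rho(A)$, which is bounded by (4). The last term can be made arbitrarily small by the choice of $A$. Hence

$$|\lim\nu(f_n-f)|\le\|\nu\|\big(\lim\|\mathrm Df_n\|_{\mathcal M}-\|\mathrm Df\|_{\mathcal M}\big).\tag{14}$$

**Step 4.** We treat a general sequence $f_n\rightharpoonup f$. Let $T_kg=\max(-k,\min(g,k))$ and $R_kg=g-T_kg$. The coarea formula gives

$$\|\mathrm Dg\|_{\mathcal M}=\|\mathrm DT_kg\|_{\mathcal M}+\|\mathrm DR_kg\|_{\mathcal M},\qquad\lim_{k\to\infty}\|\mathrm DR_kg\|_{\mathcal M}=0.$$

Moreover, $T_kf_n\rightharpoonup T_kf$ and $R_kf_n\rightharpoonup R_kf$. We apply (14) to $(T_kf_n)$ and add the estimate

$$|\lim\nu(R_kf_n-R_kf)|\le\|\nu\|\big(\lim\|\mathrm DR_kf_n\|_{\mathcal M}+\|\mathrm DR_kf\|_{\mathcal M}\big).$$

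The result is

$$|\lim\nu(f_n-f)|\le\|\nu\|\big(\lim\|f_n\|-\|f\|+2\|\mathrm DR_kf\|_{\mathcal M}\big).$$

Letting $k\to\infty$ gives $\gamma(\nu)\le\|\nu\|$. ∎

## References

[1] L. Ambrosio, S. Aziznejad, C. Brena, M. Unser, Linear inverse problems with Hessian–Schatten total variation regularization, *Calc. Var. Partial Differential Equations* 63 (2024).

[2] L. Ambrosio, C. Brena, S. Conti, Functions with bounded Hessian–Schatten variation: density, variational and extremality properties, arXiv:2302.12554.

[3] L. Ambrosio, N. Fusco, D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, 2000.

[4] C. Boyer, A. Chambolle, Y. De Castro, V. Duval, F. de Gournay, P. Weiss, On representer theorems and convex regularization, *SIAM J. Optim.* 29 (2019).

[5] K. Bredies, M. Carioni, Sparsity of solutions for variational inverse problems with finite-dimensional data, *Calc. Var. Partial Differential Equations* 59 (2020).

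[6] E. Casini, E. Miglierina, Ł. Piasecki, Hyperplanes in the space of convergent sequences and preduals of $\ell_1$, *Canad. Math. Bull.* 58 (2015).

[7] C. de Boor, On "best" interpolation, *J. Approx. Theory* 16 (1976).

[8] J. Dixmier, Sur un théorème de Banach, *Duke Math. J.* 15 (1948).

[9] E. Ficola, T. Schmidt, Lower semicontinuity and existence results for anisotropic TV functionals with signed measure data, arXiv:2404.07631.

[10] I. Fonseca, S. Müller, Quasi-convex integrands and lower semicontinuity in $L^1$, *SIAM J. Math. Anal.* 23 (1992).

[11] G. Godefroy, Existence and uniqueness of isometric preduals: a survey, *Contemp. Math.* 85 (1989).

[12] V. Guillemet, M. Unser, Sampling in BV-type spaces, arXiv:2511.13196.

[13] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press, 1995.

[14] N. G. Meyers, W. P. Ziemer, Integral inequalities of Poincaré and Wirtinger type for BV functions, *Amer. J. Math.* 99 (1977).

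[15] K.-F. Ng, On a theorem of Dixmier, *Math. Scand.* 29 (1971).

[16] E. Pasqualetto, Preduals of metric BV spaces, arXiv:2511.16255.

[17] A. C. Ponce, J. Van Schaftingen, The continuity of functions with $N$-th derivative measure, *Houston J. Math.* 33 (2007).

[18] T. Schmidt, Isoperimetric conditions, lower semicontinuity, and existence results for perimeter functionals with measure data, arXiv:2302.13396.

[19] M. Unser, J. Fageot, J. P. Ward, Splines are universal solutions of linear inverse problems with generalized TV regularization, *SIAM Rev.* 59 (2017).
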